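\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ow}{ow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Rea}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
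\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Strong Universality with Adaptively Chosen Companions:\\
An Exact Orbit-Width Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how freely the deterministic matrices in a strong-convergence
theorem may be chosen after the random matrices have been seen.  The random
tuple is the finite-type transpose-correlated ensemble of Xiang and Zhang,
with a finite fourth moment off the diagonal.  The companions range over a
\(*\)-closed class \(\cA_n\) of contractions and need not converge.  Provided
that no vertex type is isolated, the norms and traces of all fixed
matrix-valued \(*\)-polynomials approach their free values uniformly over the
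class if and only if the orbits \(\cA_nv\) of unit vectors have Gaussian width
\(o(\sqrt n)\), uniformly in \(v\).  Convergence is almost sure for corners of
one infinite array and in probability for triangular arrays.  The converse is
deterministic: if the width condition fails, no sequence of matrices has the
uniform property.  For the algebra \(\bigoplus_iM_{k_i}\otimes I_{m_i}\) the
criterion reads \(\sum_ik_i\min(k_i,m_i)=o(n)\), and for a family of vertex
subsets it says that the Vapnik--Chervonenkis dimension is \(o(n)\).
\end{abstract}

\noindent\textit{2020 Mathematics Subject Classification.} 60B20, 46L54, 60E15.

\noindent\textit{Keywords.} Strong convergence; deterministic companions;
Gaussian width; fourth moment; uniform law of large numbers.

\section{Introduction}

A strong-convergence theorem with companions predicts the operator norm of a
polynomial \(Q(A_n,X_n)\), where \(X_n\) is random and \(A_n\) is
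deterministic.  Xiang and Zhang \cite{XZ} prove such a theorem for matrices
built from independent unordered-pair atoms with four moments.  In their nested
model, one event of probability one serves for all polynomials and all fixed
matrix levels.  That event still depends on the companion sequence.

Some dependence is unavoidable.  Let \(W_n\) be a normalized Wigner matrix and
let \(A_n\) be the projection onto its top eigenvector.  Then
\(\norm{A_nW_nA_n}\to2\), whereas the limit is zero for rank-one projections
fixed in advance.  Yet in many problems the companion is selected from the data:
it may be an optimized vertex partition, a fitted profile, or an adversarial
corruption of a submatrix.  This leads to the following question.
\begin{quote}
\emph{For which classes \(\cA_n\subset M_n(\C)\) does strong convergence hold
simultaneously for all companions drawn from \(\cA_n\)?}
\end{quote}
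It is the analogue, for strong convergence, of asking which classes of
functions obey a uniform law of large numbers.

\subsection*{Main contribution}

The answer is governed by one number.  Let \(g\) be a complex Gaussian vector
with covariance \(I_n/n\), and define the \emph{orbit width}
\[
  \ow(\cA)=\sup_{\abs v\le1}\E\sup_{A\in\cA}\abs{\ip g{Av}}.
\]
We prove that strong convergence is uniform over a \(*\)-closed class of
contractions exactly when \(\ow(\cA_n)\to0\).  Sufficiency holds for every
ensemble of \cite{XZ}, under the same moment assumptions and in the same two
modes of convergence.  No convergence is required of the companions, because we
compare with a free model built over \(M_n(\C)\) itself.  Outliers created by
low-rank companions are therefore included.

Necessity assumes only that each vertex type meets some nonzero atom, and it
makes no use of randomness.  This gives a dichotomy.  Either almost every
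realization of the array converges uniformly over the class, or no sequence of
matrices does.

The criterion is not a bound on the size of the class.  The contractions
supported on arbitrary principal submatrices of order \(n/\log n\) satisfy it,
although their operator-norm metric entropy is at least of order
\(n^2/\log^2n\).  The rank-one projections violate it, although their entropy is
\(O(n)\).

\subsection*{Relation to previous work}

Strong convergence goes back to Haagerup and Thorbj\o rnsen \cite{HT}.
Deterministic companions were added by Male \cite{Male} for the GUE, by
Collins--Male \cite{CM} for Haar unitaries, by Belinschi--Capitaine \cite{BC}
for Wigner matrices, and by Fan--Sun--Wang \cite{FSW} for the GOE.  The estimates
of \cite{CGP,BBvH,BvH} are quantitative and allow very general deterministic
parts.  In all these results the companions are fixed before the matrices are
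sampled, or are independent of them.  We use \cite{FSW,BvH}, together with the
Gaussian realization and the tail estimate of \cite{XZ}, as inputs.

For normalized traces, uniform statements are known.  The closest to ours is due
to Jekel and Kunnawalkam Elayavalli \cite[Lemma~2.10]{JKE}, building on
Voiculescu \cite{Voi}.  They show that conjugation by Haar unitaries produces
freeness uniformly over classes whose normalized Hilbert--Schmidt entropy is
\(o(n^2)\).  That condition admits all diagonal contractions, and the unit ball
of \(M_k\otimes I_{n/k}\) for \(k=o(n)\).  For norms, we show that the first class
is never admissible and that the second is admissible exactly when
\(k=o(\sqrt n)\).  In the Gaussian case, concentration and a union bound handle
\(e^{o(n)}\) norm tests, a device used by Pisier \cite{Pis} for matrix
coefficients.  This does not reach the submatrix class above.  We know of no
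earlier characterization of the admissible classes, even for one GUE matrix.

Several ingredients adapt existing ideas.  We decouple quadratic forms as in the
theory of suprema of chaos processes \cite{AG,KMR}.  Our concentration estimate
combines Marton's coupling \cite{Mar} with the small subgaussian constant of a
rare bounded variable \cite{KS}; for concentration of traces of polynomials, see
\cite{MS}.  Creation operators and exact sequences were applied to strong
convergence in Shlyakhtenko's appendix to \cite{Male} and in \cite{Sko,GKE}.  The
compression identity \eqref{eq:compression} is an operator-valued form of the
cyclic monotone rule of \cite{CHS}.

\subsection*{Proof strategy}

Sufficiency has four stages.  First, in a class of vanishing orbit width, every
member is one of \(e^{o(n)}\) fixed matrices plus a remainder of small
Hilbert--Schmidt norm.  The remainders need not be small in operator norm, but
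the union of all their ranges has small Gaussian width.  Second, a deterministic
argument recovers all polynomial norms from estimates at the fixed matrices and
an isotropic law on those ranges.  Third, for bounded atoms we prove exponential
concentration of every function that is Lipschitz in operator norm, convex or
not.  A union bound then supplies the required estimates.  Fourth, we remove the
truncation.

For necessity, uniform freeness yields arbitrarily many almost orthogonal and
almost isometric copies in \(\C^n\) of each of the two pieces.  Bessel's
inequality forces one copy to have small width.

Section~\ref{sec:model} states the results.  Sections~\ref{sec:thin}--\ref{sec:l4}
carry out the four stages, Section~\ref{sec:necessity} proves the converse, and
Section~\ref{sec:consequences} treats examples.  Appendix~\ref{app:inputs} states
the external results.

\section{The model and main results}\label{sec:model}

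We write \(M_n=M_n(\C)\), \(\tr_n\) for the normalized trace, and
\(\norm A_2=\tr_n(A^*A)^{1/2}\).  Euclidean length is \(\abs v\), and inner
products are linear in the second variable.  A complex number is called rational
if its real and imaginary parts are.

\subsection{Pair atoms and the free model over \texorpdfstring{\(M_n\)}{Mn}}

We recall the ensemble of \cite{XZ}.  Fix \(d,r\ge1\) and a type map
\(\theta:\mathbb N\to[r]\).  Let \(P_a=P_{a,n}\) be the diagonal projection onto
the vertices \(i\le n\) of type \(a\), and assume \(\tr_nP_a\to\pi_a>0\).  Let
\(\mu^{ab}\) be centered laws on \(\C^d\oplus\C^d\) with finite fourth moments,
such that swapping the two summands carries \(\mu^{ab}\) to \(\mu^{ba}\).  The
atoms
\[
 \bigl((\xi_{ij}^{(\kappa)})_{\kappa\le d},(\xi_{ji}^{(\kappa)})_{\kappa\le d}\bigr)
 \sim\mu^{\theta(i)\theta(j)},\qquad i<j,
\]
and the diagonal vectors \((\xi_{ii}^{(\kappa)})_{\kappa\le d}\) are mutually
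independent.  Each diagonal vector is centered and square integrable, with a law
depending only on \(\theta(i)\).  Put
\(X_{\kappa,n}=n^{-1/2}(\xi^{(\kappa)}_{ij})_{i,j\le n}\).  In the \emph{nested}
model all sizes come from one infinite array.  In the \emph{triangular} model
different sizes are coupled arbitrarily.

Let \(H_n=(H_\alpha)_{\alpha\le2d}\) list the Hermitian matrices
\((X_{\kappa,n}+X_{\kappa,n}^*)/2\) and \((X_{\kappa,n}-X_{\kappa,n}^*)/(2i)\).
For distinct vertices \(i,j\) of types \(a,b\), set
\[
 \Gamma^{ab}_{\alpha\beta}=n\,\E[(H_\alpha)_{ij}(H_\beta)_{ji}].
\]
Each \(\Gamma^{ab}\) is positive semidefinite, and
\(\Gamma^{ba}=\overline{\Gamma^{ab}}\).  Form the reduced free product of
\((M_n,\tr_n)\) with free standard semicircular elements \(s_1,\dots,s_{2d}\).
Denote its faithful trace by \(\tau_n\) and its trace-preserving expectation onto
\(M_n\) by \(E_n\).  The \emph{free model} is the self-adjoint tuple \(h_n\) with
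coordinates
\begin{equation}\label{eq:free-model}
 h_\alpha=\sum_{a,b\le r}\sum_{\beta\le2d}
 \bigl(\sqrt{\Gamma^{ab}}\bigr)_{\alpha\beta}\,P_as_\beta P_b .
\end{equation}
It is an \(M_n\)-valued semicircular family with covariance
\begin{equation}\label{eq:eta}
 \eta_{\alpha\beta}(C)=E_n(h_\alpha Ch_\beta)
 =\sum_{a,b}\Gamma^{ab}_{\alpha\beta}\tr_n(P_bC)\,P_a .
\end{equation}
These are the Hermitian coordinates of the limit family of
\cite[Section~2.3]{XZ}, constructed over the base algebra \(M_n\).

\subsection{Companion classes}

For bounded sets \(T\subset\C^n\) and \(\cA\subset M_n\), put
\[
 w(T)=\E\sup_{t\in T}\abs{\ip gt},\qquad
 \ow(\cA)=\sup_{\abs v\le1}w(\cA v),
\]
where \(g\) is a standard complex Gaussian vector scaled so that
\(\E\abs g^2=1\).  A uniformly bounded sequence of sets \(\cA_n\subset M_n\) is
\emph{thin} if \(\ow(\cA_n)\to0\).  A \emph{companion class} is a deterministic
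sequence of nonempty sets of contractions \(\cA_n\subset M_n\), each closed under
adjoints.

Let \(Q\) be an \(M_q\)-valued \(*\)-polynomial in \(r+m+2d\) variables.  We
abbreviate \(Q(P_1,\dots,P_r,A,Z)\) to \(Q(A,Z)\).  For a tuple \(Z\) of \(2d\)
Hermitian matrices, define
\begin{align*}
 \Delta_n(Q,Z)&=\sup_{A\in\cA_n^m}
   \bigl|\,\norm{Q(A,Z)}-\norm{Q(A,h_n)}\,\bigr|,\\
 \Delta_n^{\tr}(Q,Z)&=\sup_{A\in\cA_n^m}
   \abs{(\tr_q\otimes\tr_n)Q(A,Z)-(\tr_q\otimes\tau_n)Q(A,h_n)}.
\end{align*}
We say that \(Z_n\) \emph{converges strongly uniformly over} \(\cA_n\) if
\(\Delta_n(Q,Z_n)\) and \(\Delta_n^{\tr}(Q,Z_n)\) tend to zero for every fixed
\(q\), \(m\) and \(Q\).

\subsection{Main theorems}

\begin{theorem}[Uniformity over thin classes]\label{thm:sufficient}
Let \(\cA_n\) be a thin companion class.  In the nested model, almost surely
\(H_n\) converges strongly uniformly over \(\cA_n\).  In the triangular model,
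\(\Delta_n(Q,H_n)\) and \(\Delta_n^{\tr}(Q,H_n)\) tend to zero in probability for
every fixed \(Q\).
\end{theorem}

Call a type \(a\) \emph{isolated} if \(\mu^{ab}=\delta_0\) for every \(b\).

\begin{theorem}[Deterministic converse]\label{thm:necessary}
Suppose that no type is isolated, and let \(\cA_n\) be a companion class.  Let
\(Z_n\) be any Hermitian tuples, defined for an infinite set of \(n\), such that
\(\Delta_n(Q,Z_n)\to0\) for every scalar \(*\)-polynomial \(Q\).  Then
\(\ow(\cA_n)\to0\) along that set.
\end{theorem}

\begin{corollary}[Exact criterion]\label{cor:criterion}
If no type is isolated, the following are equivalent for a companion class.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The class \(\cA_n\) is thin.
\item In the nested model, almost surely \(H_n\) converges strongly uniformly
over \(\cA_n\).
\item For every scalar \(Q\), \(\Delta_n(Q,H_n)\to0\) in probability.
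\item Some deterministic sequence converges strongly uniformly over \(\cA_n\).
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sufficient} gives (a)\(\Rightarrow\)(b), and (b) implies both (c)
and (d).  Theorem~\ref{thm:necessary} gives (d)\(\Rightarrow\)(a).  Under (c),
every subsequence has a further subsequence along which, almost surely,
\(\Delta_n(Q,H_n)\to0\) for all rational \(Q\).  The tuples are then bounded, so
the same holds for all scalar \(Q\).  Applying Theorem~\ref{thm:necessary} to one
such outcome proves (a).
\end{proof}

\section{The structure of thin classes}\label{sec:thin}

Let \(N(T,\eps)\) be the largest cardinality of an \(\eps\)-separated subset of
\(T\).  A subset of that cardinality is an \(\eps\)-net.  Sudakov's inequality
\cite{Ver} states that
\begin{equation}\label{eq:sudakov}
 \log N(T,\eps)\le Cn\,w(T)^2/\eps^2 ,\qquad T\subset\C^n.
\end{equation}
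Conversely, if \(T\) lies within distance \(\eps\) of a set of \(M\) vectors of
length at most \(R\), the Gaussian maximal inequality gives
\begin{equation}\label{eq:maximal}
 w(T)\le\eps+CR\sqrt{(1+\log M)/n}.
\end{equation}

Write \(\cA^{[k]}\) for the set of sums of at most \(k\) terms, each of which is a
product of at most \(k\) members of \(\cA\) times a scalar of modulus at most
\(k\).  The empty product is allowed.  Put
\[
 \cD_n(k,\delta)=\{D\in\cA_n^{[k]}:\norm D\le1,\ \norm D_2\le\delta\},\qquad
 S_n(k,\delta)=\{Dv:D\in\cD_n(k,\delta),\ \abs v\le1\}.
\]

\begin{proposition}[Nets and remainders]\label{prop:structure}
Let \(\cA_n\) be a thin companion class.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every fixed \(k\), the sequence \(\cA_n^{[k]}\) is thin.
\item There are sets \(\cN_n\subset\cA_n\) with \(\log\abs{\cN_n}=o(n)\) and
\begin{equation}\label{eq:net}
 \sup_{A\in\cA_n}\min_{A^0\in\cN_n}\norm{A-A^0}_2\longrightarrow0.
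\end{equation}
\item For every \(k\) and \(\delta>0\), \(\limsup_nw(S_n(k,\delta))\le\delta\).
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Orbit width is subadditive under sums and unions, and scalars of modulus at
most \(k\) multiply it by at most \(k\).  For products, let \(\cB_n,\cC_n\) be thin
and bounded by \(R\), and let \(\abs v\le1\).  Choose an \(\eps\)-net of
\(\cC_nv\), and for each of its points \(u\) an \(\eps\)-net of \(\cB_nu\).  By
\eqref{eq:sudakov}, this gives a \((1+R)\eps\)-net of \(\cB_n\cC_nv\) with
\(e^{o(n)}\) points, uniformly in \(v\).  Now apply \eqref{eq:maximal} and let
\(\eps\downarrow0\).

(b) Let \(g'\) be an independent copy of \(g\).  Then \(u=(g+g')/\sqrt2\) and
\(u'=(g-g')/\sqrt2\) are also independent copies of \(g\), and
\(\ip g{Cg}-\ip{g'}{Cg'}=\ip u{Cu'}+\ip{u'}{Cu}\).  Jensen's inequality gives, for
any bounded \(\cC\subset M_n\),
\begin{equation}\label{eq:decoupling}
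 \E\sup_{C\in\cC}\abs{\ip g{Cg}-\tr_nC}
 \le2\,\E\sup_{C\in\cC}\abs{\ip u{Cu'}}\le2\ow(\cC).
\end{equation}
Apply this to the thin class of matrices \((A-A')^*(A-A')\) with
\(A,A'\in\cA_n\).  By Markov's inequality there are vectors \(v_n\) of length at
most \(2\) such that
\[
 \sup_{A,A'\in\cA_n}\bigl|\,\abs{(A-A')v_n}^2-\norm{A-A'}_2^2\,\bigr|\to0.
\]
Choose \(\cN_n\) so that it parametrizes a maximal \(\eps_n\)-separated subset of
\(\cA_nv_n\), where \(\eps_n=\ow(\cA_n)^{1/2}+1/n\).  Then \eqref{eq:net} holds,
and \eqref{eq:sudakov} gives \(\log\abs{\cN_n}\le Cn\ow(\cA_n)\).

(c) Applying \eqref{eq:decoupling} to the matrices \(DD^*\), we obtain
\[
 w(S_n(k,\delta))^2\le\E\sup_{D\in\cD_n(k,\delta)}\abs{D^*g}^2
 \le\delta^2+2\ow\bigl(\cA_n^{[k]}\cA_n^{[k]}\bigr)=\delta^2+o(1).\qedhere
\]
\end{proof}

It will matter that the bound in (c) does not depend on \(k\).

\section{A deterministic criterion for uniform strong convergence}
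\label{sec:criterion}

\subsection{Creation operators and the trace kernel}

Realize \(s_\beta=L_\beta+L_\beta^*\) on the full Fock module over \(M_n\), where
\(L_\alpha^*CL_\beta=\delta_{\alpha\beta}\tr_n(C)\); see \cite{Shl}.  Replacing
\(s_\beta\) by \(L_\beta\) in \eqref{eq:free-model} defines operators
\(\ell_\alpha\) with
\begin{equation}\label{eq:toeplitz}
 h_\alpha=\ell_\alpha+\ell_\alpha^*,\qquad
 \ell_\alpha^*C\ell_\beta=\eta_{\alpha\beta}(C).
\end{equation}
For a scalar \(*\)-polynomial \(Q\), write
\[
 T_{Q,A}(Z)=Q(A,Z)-E_nQ(A,h_n).
\]

\begin{lemma}[Compression in the free model]\label{lem:free-compression}
For every tuple \(A\) of contractions and all \(D,D'\in M_n\),
\[
 \norm{D\,T_{Q,A}(h_n)D'}\le C_Q\bigl(\norm D_2\norm{D'}+\norm D\norm{D'}_2\bigr),
\]
where \(C_Q\) is independent of \(n\) and \(A\).
\end{lemma}

\begin{proof}
Expand \(Q(A,h_n)\) and apply \eqref{eq:toeplitz} until no \(\ell^*\) stands to the
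left of an \(\ell\).  This produces a bounded number of words with bounded
coefficients in \(M_n\).  The words containing neither \(\ell\) nor \(\ell^*\) add
up to \(E_nQ(A,h_n)\).  Every other word starts with some \(B\ell_\alpha\) or ends
with some \(\ell_\alpha^*B\).  Finally,
\(\norm{DB\ell_\alpha}^2=\norm{\eta_{\alpha\alpha}(B^*D^*DB)}
\le C\norm B^2\norm D_2^2\), and the adjoint estimate handles the right end.
\end{proof}

Now let \(B\) be a unital \(C^*\)-algebra containing a partition of unity by
projections \(P_1,\dots,P_r\), with a tracial state \(\varphi\) that need not be
faithful.  Define \(\eta\) by \eqref{eq:eta} with \(\varphi\) in place of
\(\tr_n\).  Let \(J=\{e\in B:\varphi(e^*e)=0\}\), a closed ideal.  Write
\(B\langle z\rangle\) for the \(*\)-algebra of noncommutative polynomials over
\(B\) in self-adjoint variables \(z_1,\dots,z_{2d}\), and \(\cJ\) for the algebraic
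ideal generated by \(J\) in it.  The reordering procedure in the last proof,
followed by \(\varphi\) on the constant term, defines a positive trace \(\tau\) on
\(B\langle z\rangle\).  It is the free-product trace of the family
\eqref{eq:free-model} built over \(B/J\).  Set
\[
 \norm p_\tau=\lim_{k\to\infty}\tau\bigl((p^*p)^k\bigr)^{1/(2k)}.
\]

\begin{lemma}[Removing the trace kernel]\label{lem:kernel}
Suppose that \(\ell_\alpha,h_\alpha\) satisfy \eqref{eq:toeplitz} for all
\(C\in B\), in a \(C^*\)-algebra containing \(B\) unitally.  Then every
\(p\in B\langle z\rangle\) satisfies
\[
 \inf_{f\in\cJ}\norm{(p+f)(h)}\le\norm p_\tau .
\]
\end{lemma}

\begin{proof}
Let \(I\) be the closure of \(\{f(h):f\in\cJ\}\).  We first show that \(I\) is an
ideal of the larger algebra \(C^*(B,\ell)\).  Let \(\cK_k\) be the span of the
elements \(f(h)e\) with \(f\in B\langle z\rangle\), \(\deg f\le k\) and \(e\in J\),
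and let \(\cK_k=0\) for \(k<0\).  We claim that
\(\ell_\alpha^*\cK_k\subset\cK_{k-1}\).  For \(k=0\) this follows from
\(\norm{\ell_\alpha^*e}^2=\norm{\eta_{\alpha\alpha}(ee^*)}=0\).  The induction step
follows from
\[
 \ell_\alpha^*bh_\beta y=\eta_{\alpha\beta}(b)y+\ell_\alpha^*b(\ell_\beta^*y),
 \qquad b\in B,\quad y\in\cK_{k-1}.
\]
Thus \(I\) is invariant under left multiplication by \(B\), by \(\ell_\alpha^*\),
and by \(\ell_\alpha=h_\alpha-\ell_\alpha^*\).  Since \(I=I^*\), it is an ideal.

In \(C^*(B,\ell)/I\), the relations \eqref{eq:toeplitz} hold over \(\bar B=B/J\).
By Pimsner's universal property (Appendix~\ref{app:pimsner}), the norm of
\(p(h)+I\) is at most the norm of the corresponding polynomial \(p(h^F)\) on the
Fock module \(F\) of \((\bar B,\eta)\).  Because \(\varphi\) is faithful on
\(\bar B\), the algebra \(C^*(\bar B,h^F)\) acts faithfully on
\(F\otimes_{\bar B}L^2(\bar B,\varphi)\).  The vacuum is cyclic for this algebra,
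and its vector state is the trace \(\tau\).  A trace with faithful GNS
representation is faithful.  Hence \(\norm{p(h^F)}=\norm p_\tau\).
\end{proof}

\subsection{From a net to the whole class}

\begin{proposition}[Net criterion]\label{prop:net-criterion}
Let \(\cA_n\) be a companion class containing the type projections, and let
\(\cN_n\subset\cA_n\) be finite sets satisfying \eqref{eq:net}.  Let \(Z_n\) be a
bounded sequence of Hermitian tuples.  Suppose that, for every \(m\) and every
rational scalar \(*\)-polynomial \(Q\),
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\limsup_n\max_{A\in\cN_n^m}
  \bigl(\norm{Q(A,Z_n)}-\norm{Q(A,h_n)}\bigr)\le0\);
\item \(\max_{A\in\cN_n^m}\abs{\tr_nT_{Q,A}(Z_n)}\to0\);
\item for every \(\eps>0\) there is \(\delta>0\) such that, for every \(k\),
\[
 \limsup_n\max_{A\in\cN_n^m}\ \sup_{D,D'\in\cD_n(k,\delta)}
 \norm{D\,T_{Q,A}(Z_n)D'}\le\eps .
\]
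\end{enumerate}
Then \(Z_n\) converges strongly uniformly over \(\cA_n\).
\end{proposition}

\begin{proof}
Fix any sequence \(A_n\in\cA_n^m\) and any free ultrafilter \(\omega\).  Choose
\(A_n^0\in\cN_n^m\) whose coordinates are at \(\norm\cdot_2\)-distance \(o(1)\)
from those of \(A_n\).  We denote classes in norm ultraproducts by dropping the
index \(n\).  Equip \(\prod_\omega M_n\) with the trace
\(\varphi=\lim_\omega\tr_n\), and put
\[
 B=C^*(P,A,A^0),\qquad B_0=C^*(P,A^0).
\]
Define \(J\), \(\cJ\) and \(\tau\) as above.  The coordinates of \(A-A^0\) lie in
\(J\), and the sum of a \(C^*\)-subalgebra and a closed ideal is closed.  Hence
\begin{equation}\label{eq:split}
 B=B_0+J,\qquad B\langle z\rangle=B_0\langle z\rangle+\cJ .
\end{equation}
The algebra \(B\) also lies in the ultraproduct of the Fock-module algebras, where
\(h\) and \(\ell\) satisfy \eqref{eq:toeplitz}.  For \(y\in\{Z,h\}\), let \(I_y\) be
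the closure of \(\{f(y):f\in\cJ\}\), an ideal of \(C^*(B,y)\).  We compare the two
ideals and then the two quotients.

\emph{Step 1: compressions.}  We claim that
\begin{equation}\label{eq:compression}
 e\,p(Z)\,e'=e\,p(h)\,e'\in B,\qquad e,e'\in J,\quad p\in B\langle z\rangle .
\end{equation}
First take \(p=Q(A^0,z)\) with \(Q\) rational, and assume
\(\norm e,\norm{e'}\le1/2\).  Given \(\eps\), choose
\(\delta\le\min(\eps,1/2)\) as in (iii).  Approximate \(e,e'\) within \(\delta/2\)
by \(*\)-polynomials in \((P,A,A^0)\).  For some \(k\), the matrices representing
these polynomials belong to \(\cD_n(k,\delta)\) for \(\omega\)-almost every \(n\).
Letting \(\eps\downarrow0\) in (iii) gives \(ep(Z)e'=ece'\), where \(c\in B_0\) is
the class of \(E_nQ(A_n^0,h_n)\).  Lemma~\ref{lem:free-compression} gives
\(ep(h)e'=ece'\).  By continuity, \eqref{eq:compression} holds on
\(B_0\langle z\rangle\).

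For a general monomial, split its coefficients by \eqref{eq:split} and write each
coefficient from \(J\) as a product of two elements of \(J\).  Then \(epe'\) becomes
a sum of products of expressions already treated.

\emph{Step 2: the ideals.}  Let \(f\in\cJ\).  Write
\(f^*f=\sum_{i\le t}p_ie_ie_i'p_i'\) with \(e_i,e_i'\in J\) and
\(p_i,p_i'\in B\langle z\rangle\).  Then \((f^*f)(y)\) is the product of the row
\((p_i(y)e_i)_i\) and the column \((e_i'p_i'(y))_i\).  Reversing this product
preserves the spectral radius and produces the matrix
\((e_i'(p_i'p_j)(y)e_j)_{i,j}\).  By \eqref{eq:compression}, this is the same
element of \(M_t(B)\) for \(y=Z\) and \(y=h\).  Therefore
\begin{equation}\label{eq:ideal-norm}
 \norm{f(Z)}=\norm{f(h)},\qquad f\in\cJ .
\end{equation}

\emph{Step 3: the quotients.}  We claim that
\begin{equation}\label{eq:quotient-norm}
 \norm{p(Z)+I_Z}=\norm p_\tau=\norm{p(h)+I_h},\qquad p\in B\langle z\rangle .
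\end{equation}
By \eqref{eq:split} we may take \(p\in B_0\langle z\rangle\).  The traces
\(\varphi\) and \(\lim_\omega\tau_n\) vanish on \(I_Z\) and \(I_h\), respectively,
by Cauchy--Schwarz.  By (ii), both induce \(\tau\) on \(B_0\langle z\rangle\).
Thus both quotient norms are at least \(\norm p_\tau\).

Conversely, Lemma~\ref{lem:kernel}, applied to \(B_0\), gives for each \(\eps>0\) an
\(f\in\cJ\cap B_0\langle z\rangle\) with
\(\norm{(p+f)(h)}\le\norm p_\tau+\eps\).  The coefficients of \(p+f\) lie in
\(B_0\), so (i) and continuity give \(\norm{(p+f)(Z)}\le\norm{(p+f)(h)}\).  This
proves \eqref{eq:quotient-norm}.

\emph{Step 4: conclusion.}  A \(C^*\)-algebra with a closed ideal \(I\) embeds in
the direct sum of its quotient by \(I\) and the multiplier algebra of \(I\).
Consequently
\[
 \norm{p(y)}=\max\Bigl\{\norm{p(y)+I_y},\
   \sup\{\norm{(pf)(y)}:f\in\cJ,\ \norm{f(y)}\le1\}\Bigr\}.
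\]
By \eqref{eq:ideal-norm} and \eqref{eq:quotient-norm}, the map
\(p(h)\mapsto p(Z)\) extends to a \(*\)-isomorphism from \(C^*(B,h)\) onto
\(C^*(B,Z)\).  It preserves the traces and, like every \(*\)-isomorphism, is
completely isometric.  Hence the norm and trace discrepancies of every fixed
matrix-valued \(Q\) at \(A_n\) vanish along \(\omega\).  As \(\omega\) is
arbitrary, they tend to zero.  Finally, choose \(A_n\) within \(1/n\) of attaining
the supremum in \(\Delta_n\) or \(\Delta_n^{\tr}\).
\end{proof}

\section{Uniformity for bounded pair atoms}\label{sec:bounded}

Throughout this section the atoms have length at most \(K\) and the diagonal is
zero.

\subsection{Concentration in operator norm}

The norm of a polynomial is not a convex function of the entries, so convex
concentration does not apply to it directly.  The next estimate needs no
convexity.  Give tuples the metric
\(\dist(Z,Z')=\max_\alpha\norm{Z_\alpha-Z_\alpha'}\).

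\begin{proposition}[Operator-norm concentration]\label{prop:concentration}
For every \(\eps>0\) there is \(c=c(\eps,K,d)>0\) with the following property.  If
two Borel sets \(\cE,\cE'\) each contain \(H_n\) with probability at least
\(e^{-cn}\), then \(\dist(\cE,\cE')\le\eps\).
\end{proposition}

\begin{proof}
It suffices to prove \(\Prob\{\dist(H_n,\cE)\le\eps/2\}\ge3/5\), since the
corresponding events for \(\cE\) and \(\cE'\) then intersect.

For a pair \(e=\{i<j\}\), put \(U_e=\sqrt n\,((H_\alpha)_{ij})_\alpha\).  These
vectors are independent and \(\abs{U_e}\le K\).  Let \(\widetilde U\) have the law
of \(U\) conditioned on \(H_n\in\cE\).  Order the pairs and construct
\((U,\widetilde U)\) one pair at a time.  Given the past, couple maximally the law
of \(U_e\) and the conditional law of \(\widetilde U_e\) given the earlier
coordinates of \(\widetilde U\).  Let \(t_e\) be the total variation distance
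between these two laws.  The relative entropy of the law of \(\widetilde U\) with
respect to that of \(U\) is at most \(cn\).  The chain rule and Pinsker's
inequality therefore give
\[
 \E\sum_et_e^2\le cn/2 .
\]
The difference \(V_e=\widetilde U_e-U_e\) has length at most \(2K\) and is nonzero
with conditional probability \(t_e\).  For \(\lambda\in(0,1)\), write
\[
 V_e=M_e+R_e,\qquad
 M_e=\bigl(V_e-\E[V_e\mid\text{past}]\bigr)\one_{\{t_e\le\lambda\}} .
\]
Let \(M_\alpha\) and \(R_\alpha\) be the Hermitian matrices with zero diagonal and
upper entries \(M_{e,\alpha}/\sqrt n\) and \(R_{e,\alpha}/\sqrt n\).

Consider a centered real variable \(\zeta\) with \(\abs\zeta\le1\) and
\(\E\zeta^2\le\lambda\), and put \(x_0=\frac12\log(1/\lambda)\).  For
\(\abs x\le x_0\), Taylor's formula gives
\(\E e^{x\zeta}\le1+\sqrt\lambda\,x^2\).  For \(\abs x>x_0\), we have
\(\E e^{x\zeta}\le e^{\abs x}\le e^{x^2/x_0}\).  Thus
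\[
 \E e^{x\zeta}\le e^{\sigma x^2}\quad(x\in\mathbb R),\qquad
 \sigma=\max(\sqrt\lambda,1/x_0)\longrightarrow0\quad(\lambda\downarrow0).
\]
For a unit vector \(v\), the form \(\ip v{M_\alpha v}\) is a sum of martingale
differences.  The term indexed by \(e\) is bounded by
\(b_e=8K\abs{v_iv_j}/\sqrt n\) and has conditional variance at most
\(\lambda b_e^2\).  Since \(\sum_eb_e^2\le32K^2/n\),
\[
 \Prob\{\abs{\ip v{M_\alpha v}}>x\}\le2\exp\bigl(-nx^2/(128\sigma K^2)\bigr).
\]
The norm of a Hermitian matrix is at most twice the largest modulus of its
quadratic form on a \(1/4\)-net of the unit sphere, and there is such a net with at
most \(9^{2n}\) points.  We can therefore fix \(\lambda=\lambda(\eps,K,d)\) so that
\(\max_\alpha\norm{M_\alpha}\le\eps/4\) with probability at least \(4/5\), for every
\(n\).

The conditional second moment of \(R_e\) is at most \(4K^2t_e\) when
\(t_e>\lambda\), and at most \(4K^2t_e^2\) otherwise.  In both cases it is at most
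\(4K^2t_e^2/\lambda\).  Bounding operator norms by Frobenius norms gives
\[
 \E\max_\alpha\norm{R_\alpha}^2\le\frac2n\sum_e\E\abs{R_e}^2\le\frac{4K^2c}{\lambda}.
\]
For small \(c\), Markov's inequality yields \(\max_\alpha\norm{R_\alpha}\le\eps/4\)
with probability at least \(4/5\).  The tuple built from \(\widetilde U\) lies in
\(\cE\), which completes the proof.
\end{proof}

Hoeffding's inequality and the same net give \(R_0=R_0(K,d)\) such that
\[
 \Prob\{H_n\notin\mathbb B_n\}\le e^{-n},\qquad
 \mathbb B_n=\{Z:\max_\alpha\norm{Z_\alpha}\le R_0\}.
\]
Let \(F\) be an \(L\)-Lipschitz real function on \(\mathbb B_n\).  Applying
Proposition~\ref{prop:concentration} at distance \(\eps/(2L)\), we obtain for
\(n\ge n_0\)
\begin{equation}\label{eq:upgrade}
 \Prob\{H_n\in\mathbb B_n,\ F(H_n)\le t\}\ge\tfrac12
 \quad\Longrightarrow\quad
 \Prob\{H_n\in\mathbb B_n,\ F(H_n)>t+\eps\}\le e^{-cn}.
\end{equation}
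Here \(c>0\) and \(n_0\) depend only on \(\eps/L\), \(K\) and \(d\).

\subsection{Companions fixed in advance}

\begin{lemma}[Upper bound for one tuple]\label{lem:pointwise}
For every scalar \(*\)-polynomial \(Q\) and all \(R,\eps>0\),
\[
 \sup_{A\in M_n^m,\ \max_j\norm{A_j}\le R}
 \Prob\{\norm{Q(A,H_n)}>\norm{Q(A,h_n)}+\eps\}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
It is enough to show, for each bounded deterministic sequence \(A_n\), that
\(\limsup_n(\norm{Q(A_n,H_n)}-\norm{Q(A_n,h_n)})\le0\) almost surely.  Let \(G_n\)
be the Gaussian tuple with the same real covariance as \(H_n\).  Up to a diagonal
error of norm \(o(1)\), it is a corner of a fixed polynomial in independent GOE
matrices of order \(2n\), matrix units, and type projections.  Replacing the GOE
matrices by semicircular elements free from \(M_{2n}\) gives a copy of \(h_n\) in
that corner \cite[Sections~4.1--4.3]{XZ}.  The spectral inclusion of
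Appendix~\ref{app:fsw}, applied to \(Q^*Q\) in the corner, proves the assertion with
\(G_n\) in place of \(H_n\).

By Appendix~\ref{app:bvh} and Borel--Cantelli, almost surely every rational
self-adjoint affine pencil has spectra at \((P,A_n,H_n)\) and \((P,A_n,G_n)\) whose
Hausdorff distance tends to zero.  The two spectra thus coincide in every norm
ultraproduct.  Linearization (Appendix~\ref{app:ht}) gives
\(\norm{Q(A_n,H_n)}-\norm{Q(A_n,G_n)}\to0\).
\end{proof}

\subsection{Verification of the criterion}

\begin{proposition}[Bounded atoms]\label{prop:bounded}
If \(\cA_n\) is a thin companion class, then almost surely \(H_n\) converges strongly
uniformly over \(\cA_n\), under any coupling of the different sizes.
\end{proposition}

\begin{proof}
Adjoining the type projections increases the orbit width by at most
\(r/\sqrt n\), so we may assume that they belong to \(\cA_n\).  Take \(\cN_n\) from
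Proposition~\ref{prop:structure}.  Almost surely \(H_n\in\mathbb B_n\) for all large
\(n\).  Fix a rational scalar \(Q\) and \(\eps>0\).  On \(\mathbb B_n\), the maps
\(Q(A,\cdot)\) and \(T_{Q,A}\) are bounded by \(L\) and are \(L\)-Lipschitz, with
\(L\) independent of \(n\) and of the contractions \(A\).  We check the three
hypotheses of Proposition~\ref{prop:net-criterion}.

By Lemma~\ref{lem:pointwise} and \eqref{eq:upgrade}, for large \(n\) and every \(A\),
\[
 \Prob\{H_n\in\mathbb B_n,\ \norm{Q(A,H_n)}>\norm{Q(A,h_n)}+2\eps\}\le e^{-cn}.
\]
A union bound over the \(e^{o(n)}\) members of \(\cN_n^m\) and Borel--Cantelli prove
(i).

For unit vectors \(u,v\), we have
\(\abs{\ip u{T_{Q,A}(H_n)v}}=\norm{uu^*T_{Q,A}(H_n)vv^*}\).  This is the norm of a
fixed polynomial in \(H_n\) and the bounded deterministic matrices \(P_a\), \(A\),
\(E_nQ(A,h_n)\), \(uu^*\), \(vv^*\).  Its free value is \(O(n^{-1/2})\) by
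Lemma~\ref{lem:free-compression}.  Lemma~\ref{lem:pointwise} therefore shows that
\begin{equation}\label{eq:isotropic}
 \ip u{T_{Q,A}(H_n)v}\longrightarrow0\quad\text{in probability, uniformly in }A
 \text{ and }\abs u,\abs v\le1 .
\end{equation}
On the event \(H_n\in\mathbb B_n\) these variables are bounded.  Averaging the
diagonal entries gives
\(\E[\one_{\{H_n\in\mathbb B_n\}}\abs{\tr_nT_{Q,A}(H_n)}]\to0\) uniformly in \(A\).
Another application of \eqref{eq:upgrade} and the union bound proves (ii).

Finally, \eqref{eq:isotropic} and \eqref{eq:upgrade} give
\[
 \Prob\{H_n\in\mathbb B_n,\ \abs{\ip u{T_{Q,A}(H_n)v}}>2\eps\}\le e^{-cn}
\]
for large \(n\), uniformly in \(A,u,v\).  By Proposition~\ref{prop:structure}(c) and
\eqref{eq:sudakov}, we can choose \(\delta\), depending only on \(c\) and \(\eps\),
so that for each \(k\) the set \(S_n(k,\delta)\) eventually has an \(\eps\)-net of
size at most \(e^{cn/4}\).  Take a union bound over pairs of net points and over
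\(\cN_n^m\).  Almost surely, for large \(n\),
\[
 \abs{\ip u{T_{Q,A}(H_n)v}}\le(2+2L)\eps,\qquad
 u,v\in S_n(k,\delta),\quad A\in\cN_n^m .
\]
As \(\cD_n(k,\delta)\) is closed under adjoints, this proves (iii).  Only countably
many \(Q\), \(\eps\) and \(k\) are needed, so all three hypotheses hold on one event
of probability one.
\end{proof}

\section{Passage to four moments}\label{sec:l4}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Replace each atom \(V\) by
\(V\one_{\{\abs V\le K\}}-\E[V\one_{\{\abs V\le K\}}]\) and delete the diagonal.
The resulting tuple \(H_n^{(K)}\) satisfies the assumptions of
Section~\ref{sec:bounded}, with bound \(2K\).  Let \(h_n^{(K)}\) be its free model.
The truncated covariance matrices converge to \(\Gamma^{ab}\), so
\eqref{eq:free-model} gives \(\sup_n\dist(h_n^{(K)},h_n)\to0\) as \(K\to\infty\).

If all four tuples lie in the ball of radius \(R\), telescoping each word of \(Q\)
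gives
\[
 \Delta_n(Q,H_n)\le\Delta_n^{(K)}(Q,H_n^{(K)})
 +C_{Q,R}\bigl(\dist(H_n,H_n^{(K)})+\dist(h_n,h_n^{(K)})\bigr).
\]
Here \(\Delta_n^{(K)}\) is defined using \(h_n^{(K)}\).  The constant does not depend
on the companions, since they are contractions.  The same bound holds for
\(\Delta_n^{\tr}\).  For fixed \(K\), the first term tends to zero almost surely by
Proposition~\ref{prop:bounded}.  The distance from \(H_n\) to \(H_n^{(K)}\) is
controlled by Appendix~\ref{app:tail}.  These two facts also allow one radius \(R\)
to be used for all large \(K\), because the free models are uniformly bounded.  Let
\(n\to\infty\) and then \(K\to\infty\) through the integers.  The conclusion holds
almost surely in the nested model and in probability in the triangular model.
\end{proof}

\section{Necessity of the width condition}\label{sec:necessity}

\subsection{Two elementary estimates}

The first is a standard estimate of Haagerup type.

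\begin{lemma}\label{lem:haagerup}
In a reduced free product of two faithful tracial \(C^*\)-probability spaces, let
\(z\) be a centered element of one factor and let \(u,u'\) belong to the other.  Then
\[
 \norm{u^*zu'}\le\norm z\bigl(\norm u_2\norm{u'}+\norm u\norm{u'}_2\bigr).
\]
\end{lemma}

\begin{proof}
On the free-product Hilbert space, let \(\Pi\) project onto the reduced words whose
first letter comes from the factor of \(z\).  Then \((1-\Pi)z(1-\Pi)=0\) and
\(\Pi uu^*\Pi=\norm u_2^2\,\Pi\), and likewise for \(u'\).  Now write
\(u^*zu'=(\Pi u)^*zu'+u^*(1-\Pi)z(\Pi u')\).
\end{proof}

\begin{lemma}[Almost orthogonal copies]\label{lem:bessel}
Let \(T\) lie in the ball of radius \(2\) of a Hilbert space.  Let \(\eps>0\), let
\(L\ge1\) be an integer, and put \(\rho=\min(1/L,\eps^2/8)\).  Suppose that maps
\(\Phi_1,\dots,\Phi_L:T\to\C^n\) satisfy
\[
 \abs{\ip{\Phi_kt}{\Phi_lt'}-\delta_{kl}\ip t{t'}}\le\rho,\qquad
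 t,t'\in T,\quad k,l\le L .
\]
Then \(\log N(T,\eps)\le Cn/(L\eps^2)\), with \(C\) universal.
\end{lemma}

\begin{proof}
For any \(t_1,\dots,t_L\in T\), the Gram matrix of the vectors \(\Phi_kt_k\) has norm
at most \(4+L\rho\le5\).  The points \(t_k\) may be chosen separately, so
\[
 \sum_{k\le L}\sup_{t\in T}\abs{\ip g{\Phi_kt}}^2\le5\abs g^2 .
\]
Hence \(w(\Phi_kT)^2\le5/L\) for some \(k\).  Moreover,
\(\abs{\Phi_kt-\Phi_kt'}^2\ge\abs{t-t'}^2-\eps^2/2\).  Apply \eqref{eq:sudakov} to
\(\Phi_kT\) at scale \(\eps/\sqrt2\).
\end{proof}

\subsection{Proof of the converse}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
All limits are taken along the given set of \(n\).  The coordinate tests show that
\(Z_n\) is bounded.  For a type \(a\), let
\[
 \cB_n=\cB_n^{(a)}=\{P_aAA'P_a:A,A'\in\cA_n\}.
\]

\emph{Step 1: reduction to one corner.}  We claim that
\begin{equation}\label{eq:square}
 \ow(\cA_n)\le\sum_a\ow(\cB_n^{(a)})^{1/2}.
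\end{equation}
Fix \(\abs v\le1\) and a finite subset of \(\cA_n\).  Choose measurably a member
\(A(g)\) of this subset and a phase \(\zeta(g)\) so that
\(F(g)=\zeta(g)A(g)^*P_ag\) satisfies
\(\ip v{F(g)}=\max_A\abs{\ip g{P_aAv}}\).  With \(g'\) an independent copy of \(g\),
\[
 \Bigl(\E\max_A\abs{\ip g{P_aAv}}\Bigr)^2\le\abs{\E F(g)}^2
 =\E\ip{F(g)}{F(g')}\le\E\sup_{B\in\cB_n}\abs{\ip g{Bg'}}\le\ow(\cB_n).
\]
Exhausting a countable dense subset of \(\cA_n\) and summing over \(a\) proves
\eqref{eq:square}.  It remains to show that \(\cB_n\) is thin for each fixed \(a\).
From now on, traces, \(2\)-norms and functional calculus refer to the corner cut out
by \(P_a\), with its normalized trace \(\tr\).

\emph{Step 2: a free element in the corner.}  Since \(a\) is not isolated,
\(\gamma=\Gamma^{ab}_{\alpha\alpha}>0\) for some \(b\) and \(\alpha\).  Put
\[
 Y_n=P_aZ_{\alpha}P_bZ_{\alpha}P_a,\qquad y_n=P_ah_\alpha P_bh_\alpha P_a .
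\]
By \eqref{eq:eta}, the block \(P_ah_\alpha P_b\) has the same \(M_n\)-valued
distribution as \(\sqrt\gamma\,P_as_1P_b\).  The element \(s_1P_bs_1\) is free
Poisson and free from \(M_n\), and compression by \(P_a\) preserves this freeness
\cite[Sections~1.6--1.14]{NS}.  Thus \(y_n\) is free from \(P_aM_nP_a\) in the
corner.  Its law \(\nu_n\) is free Poisson with rate \(\tr_nP_b/\tr_nP_a\) and jump
size \(\gamma\tr_nP_a\).  These laws have uniformly bounded supports and converge to
a law \(\nu\) that has a positive density on some interval.

The hypothesis compares the norms of any fixed polynomial in \(Y_n\) and members of
\(\cB_n\) with the corresponding norms for \(y_n\), uniformly over those members.  By
uniform approximation, we may also insert fixed continuous functions of \(Y_n\), and
let a scalar coefficient range over the unit disc.  In particular,
\(\liminf_n\norm{\chi(Y_n)}\ge\int\chi\,d\nu\) for continuous \(\chi\ge0\).  Every
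open interval of positive \(\nu\)-measure therefore eventually contains an eigenvalue
of \(Y_n\).

Fix \(\eps\) and \(L\), and let \(\rho\) be as in Lemma~\ref{lem:bessel}.

\emph{Step 3: Hilbert--Schmidt entropy.}  Choose a continuous
\(f:\mathbb R\to[0,1]\) with \(\norm f_{L^2(\nu)}\le\rho/5\) that equals one on an
interval where \(\nu\) has positive density.  Dividing this interval into \(L\)
pieces, we find for large \(n\) orthonormal vectors \(v_1,\dots,v_L\) with
\(f(Y_n)v_k=v_k\).  Lemma~\ref{lem:haagerup} and the hypothesis give, uniformly in
\(B,B'\in\cB_n\),
\[
 \norm{f(Y_n)\bigl(B^*B'-\tr(B^*B')\bigr)f(Y_n)}\le4\norm f_{L^2(\nu)}+o(1)\le\rho .
\]
Thus Lemma~\ref{lem:bessel} applies to \(T=\cB_n\), with the trace inner product and
\(\Phi_kB=Bv_k\).  Since \(L\) and \(\eps\) were arbitrary, \(\cB_n\) has
\(\norm\cdot_2\)-nets of size \(e^{o(n)}\) at every fixed scale.

\emph{Step 4: ranges of small differences.}  Let \(f_1,\dots,f_L\) be real
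polynomials that are orthonormal in \(L^2(\nu)\).  For \(\delta>0\), put
\[
 T_n=\{Dv:D\in\cB_n-\cB_n,\ \norm D_2\le\delta,\ \abs v\le1\}.
\]
Apply Lemma~\ref{lem:haagerup} with \(z=(f_kf_l)(y_n)-\int f_kf_l\,d\nu_n\).
Uniformly over differences \(D,D'\) as in the definition of \(T_n\), we get
\[
 \norm{D^*\bigl(f_k(Y_n)f_l(Y_n)-\delta_{kl}\bigr)D'}\le C_L\delta+o(1).
\]
Choose \(\delta\) with \(C_L\delta<\rho\).  Lemma~\ref{lem:bessel}, with
\(\Phi_k=f_k(Y_n)\), gives \(\log N(T_n,\eps)\le Cn/(L\eps^2)\) for large \(n\).

\emph{Step 5: conclusion.}  Let \(\cN_n\subset\cB_n\) be a \(\delta\)-net from
Step~3.  For every \(\abs v\le1\), we have \(\cB_nv\subset\cN_nv+T_n\).  This orbit
therefore lies within \(\eps\) of a set of \(\exp(o(n)+Cn/(L\eps^2))\) vectors of
length at most \(3\).  By \eqref{eq:maximal},
\[
 \limsup_n\ow(\cB_n)\le\eps+C/(\eps\sqrt L).
\]
Let \(L\to\infty\) and then \(\eps\downarrow0\), and use \eqref{eq:square}.
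\end{proof}

\section{Consequences and scope}\label{sec:consequences}

\subsection{Companions selected from the sample}

\begin{corollary}\label{cor:adaptive}
Let \(\cA_n\) be a thin companion class.  In the nested model, the following holds on
one event of probability one.  Let \(A_n\in\cA_n^m\) be any sequence, possibly
depending on the outcome, such that \((P,A_n)\) converges strongly to a tuple
\((p,a)\) in a faithful tracial \(C^*\)-probability space.  Then \((P,A_n,X_n)\)
converges strongly, at every fixed matrix level, to the limit \((p,a,x)\) of
\cite{XZ}.
\end{corollary}

\begin{proof}
Fix an outcome in the event of Theorem~\ref{thm:sufficient}.  The selected sequence
is now a fixed sequence of matrices.  Applying both \cite[Theorem~2.3]{XZ} and
Theorem~\ref{thm:sufficient} to this sequence and a fresh array shows that the norms
and traces of \(Q(A_n,h_n)\) converge to the stated limits.  At the fixed outcome,
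the norms and traces of \(Q(A_n,H_n)\) differ from these by \(o(1)\).
\end{proof}

\subsection{Explicit thresholds}

Assume that no type is isolated.  Call a companion class \emph{admissible} if it
satisfies the equivalent conditions of Corollary~\ref{cor:criterion}.

\begin{corollary}[Subalgebras]\label{cor:algebras}
Let \(\cA_n\) be the unit ball of a unital subalgebra of \(M_n\) that is unitarily
conjugate to \(\bigoplus_iM_{k_i}\otimes I_{m_i}\).  Then \(\cA_n\) is admissible if
and only if
\[
 \Lambda_n:=\sum_ik_i\min(k_i,m_i)=o(n).
\]
In particular, the unit ball of \(M_k\otimes I_{n/k}\) is admissible exactly when
\(k=o(\sqrt n)\), and the class of all diagonal contractions is not admissible.
\end{corollary}

\begin{proof}
Identify \(\C^n\) with the direct sum of the spaces of \(k_i\times m_i\) matrices, on
which the algebra acts by left multiplication.  Put \(r_i=\min(k_i,m_i)\).  Every
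orbit lies in a subspace of dimension at most \(\sum_ik_ir_i=\Lambda_n\), so
\(\ow(\cA_n)\le\sqrt{\Lambda_n/n}\).

For the reverse bound, take the unit vector \(v\) with blocks
\(\sqrt{k_i/\Lambda_n}\,V_i\), where \(V_i\) is a partial isometry of rank \(r_i\).
By duality between the operator norm and the trace norm,
\[
 w(\cA_nv)=\sum_i\sqrt{k_i/(n\Lambda_n)}\ \E\norm{G_i}_{S_1},
\]
where \(G_i\) is a \(k_i\times r_i\) standard complex Gaussian matrix.  The inequality
\(\norm{G_i}_{\rm F}^2\le\norm{G_i}_{S_1}\norm{G_i}\) and Cauchy--Schwarz give
\(\E\norm{G_i}_{S_1}\ge(\E\norm{G_i}_{\rm F})^2/\E\norm{G_i}\ge cr_i\sqrt{k_i}\).
Hence \(\ow(\cA_n)\ge c\sqrt{\Lambda_n/n}\).
\end{proof}

\begin{corollary}[Vertex subsets]\label{cor:vc}
The coordinate projections onto the members of a nonempty family of subsets of
\([n]\) form an admissible class if and only if the Vapnik--Chervonenkis dimension
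\(V_n\) of the family is \(o(n)\).
\end{corollary}

\begin{proof}
By the Sauer--Shelah lemma \cite{Ver}, the family has at most
\(\sum_{j\le V_n}\binom nj\) members.  This is \(e^{o(n)}\) if \(V_n=o(n)\), and
\eqref{eq:maximal} applies.  Conversely, let \(I\) be a shattered set of size
\(V_n\ge1\), and put \(v=\one_I/\sqrt{V_n}\).  Selecting the coordinates \(i\in I\)
with \(\Rea g_i>0\) gives \(w(\cA_nv)\ge c\sqrt{V_n/n}\).
\end{proof}

This allows the type map itself to be selected after sampling.  For each \(i<j\) and
each \((a,b)\), draw an independent atom \(V_{ij}^{ab}\sim\mu^{ab}\), and let
\(V_{ji}^{ba}\) be its reversal.  The forward halves of these atoms define a one-type
ensemble \((X_\kappa^{ab})\) with \(r^2d\) colors.  For any type map \(\theta\), the
ensemble with zero diagonal is the fixed polynomial
\(\sum_{a,b}P_a^\theta X_\kappa^{ab}P_b^\theta\).  Thus one event serves for all type
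maps whose level sets belong to a prescribed family of Vapnik--Chervonenkis dimension
\(o(n)\).

\begin{example}[Covering numbers do not decide admissibility]
Let \(k=o(n)\), and let \(\cA_n\) consist of all contractions supported on some
\(k\times k\) principal submatrix.  Its orbits consist of \(k\)-sparse vectors, so they
are covered by \(\binom nk(3/\eps)^{2k}=e^{o(n)}\) balls of radius \(\eps<1\).  The
class is admissible.  It contains the unit ball of \(M_k\), so its operator-norm
entropy at scale \(1/2\) is at least \(ck^2\).

The rank-one projections have operator-norm entropy \(O(n)\) at each fixed scale, and
their \(\norm\cdot_2\)-diameter tends to zero.  They are not admissible, because
\(\sup_{\abs u=1}\abs{\ip gu\ip uv}\ge\abs g/2\) for every unit vector \(v\).
\end{example}

\subsection{Limitations}

The results are qualitative.  The polynomial, its matrix level, and the number of
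companions in it are fixed as \(n\to\infty\).  The companions in a tuple are drawn from
the class without joint constraints, and the converse uses polynomials involving up to
eight of them.  We do not characterize the weaker property that tests only one member
of the class at a time.  Finally, isolated types must be excluded from the converse:
the free model vanishes on such a type, so all contractions supported there may be
added to a class without affecting uniform convergence.

\appendix
\section{Statements of the external inputs}\label{app:inputs}

\subsection{Spectral inclusion for the GOE}\label{app:fsw}

Let \(W_N\) be a fixed number of independent GOE matrices with off-diagonal variance
\(1/N\).  Let \(A_N\) be a uniformly bounded deterministic tuple in \(M_N(\C)\), and
let \(s\) be a free standard semicircular family, free from \(M_N\).  For each
self-adjoint \(*\)-polynomial \(Q\) and each \(\eps>0\), almost surely for large \(N\),
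\[
 \Spec Q(W_N,A_N)\subset\Spec Q(s,A_N)+(-\eps,\eps).
\]
This is \cite[Theorem~4.2]{FSW}, in the numbering of the arXiv version.  The tuple
\(A_N\) is not assumed to converge.

\subsection{Comparison of pencils}\label{app:bvh}

Suppose that the atoms are bounded and the diagonal is zero, and let \(G_n\) be the
Gaussian tuple with the same real covariance as \(H_n\).  Fix self-adjoint
\(B_\alpha\in M_q\), and put \(\mathcal L(Z)=C_n+\sum_\alpha B_\alpha\otimes Z_\alpha\),
where \(C_n\) is any deterministic self-adjoint matrix.  For every coupling and
\(n\ge2\),
\[
 \Prob\bigl\{d_{\rm H}(\Spec\mathcal L(H_n),\Spec\mathcal L(G_n))
   >Cn^{-1/6}(\log n)^{2/3}\bigr\}\le n^{-3},
\]
with \(C\) independent of \(n\) and \(C_n\).  This is \cite[Theorem~2.6]{BvH}, with the
parameters computed in \cite[Lemma~5.1 and Proposition~5.2]{XZ}.

\subsection{Linearization}\label{app:ht}

Let \(y,y'\) be self-adjoint tuples in unital \(C^*\)-algebras.  If every affine pencil
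with rational self-adjoint matrix coefficients has the same spectrum at \(y\) and at
\(y'\), then \(y\mapsto y'\) extends to a \(*\)-isomorphism of the unital
\(C^*\)-algebras they generate \cite[Section~2]{HT}.

\subsection{The Toeplitz universal property}\label{app:pimsner}

Let \(B\) be a unital \(C^*\)-algebra and let \(\eta:B\to M_k(B)\) be completely
positive.  Let \(\ell^F_\alpha\) be the creation operators on the associated full Fock
module \cite{Shl}.  Suppose that \(\pi\) is a unital \(*\)-homomorphism from \(B\) into
a \(C^*\)-algebra containing elements \(t_\alpha\) with
\(t_\alpha^*\pi(b)t_\beta=\pi(\eta_{\alpha\beta}(b))\).  Then \(\pi\) extends to a
\(*\)-homomorphism on \(C^*(B,\ell^F)\) sending \(\ell_\alpha^F\) to \(t_\alpha\).  See
\cite[Theorem~3.4]{Pim}, and \cite{FR} for general correspondences.

\subsection{The fourth-moment tail estimate}\label{app:tail}

With the truncation of Section~\ref{sec:l4}, the nested model satisfies
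\(\lim_K\limsup_n\dist(H_n,H_n^{(K)})=0\) almost surely.  The triangular model satisfies
\(\lim_K\limsup_n\Prob\{\dist(H_n,H_n^{(K)})>\eps\}=0\) for every \(\eps>0\).  These are
\cite[Proposition~6.2]{XZ} and its triangular counterpart, combined with the diagonal
estimate of \cite[Section~6.5]{XZ}.

\end{document}
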